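# The Density of the Probability Hierarchy for PFIN-type Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count how many of the success probabilities $\frac1N,\frac2N,\ldots,\frac NN$ give different learning power in Popperian FINite learning. In the interval $[\frac13,1]$ there are asymptotically $N/(9\log_2\log_2N)$ different classes. In $[\frac14,1]$ there are $N/(16\lambda_1(N))$, where $\lambda_1$ is the inverse Ackermann function. In $[0,1]$ there are $N/\lambda(N)$, where $\lambda$ is the inverse of $F_{\epsilon_0}$. We obtain such a formula for every interval $[\frac1n,1]$, $n\ge3$, and the exact order of growth for every interval $[\theta,1]$, $\frac13<\theta\le\frac12$. This gives a sharp answer to the question of Ambainis about the density of the hierarchy.

The lower bound shows the limits of his universal simulation. For example, if $p\le\frac15$ is a fraction with numerator at most $F_{\omega^\omega}(2000)$, then no general simulation raises the success probability $p$ by any positive amount.

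## 1 Introduction

In finite learning (FIN), a machine reads the values of a recursive function and has one attempt to name a program for it. In Popperian finite learning (PFIN), every program that it names must be total. If the machine tosses coins and has to succeed with probability $p$, its power depends on $p$. The values at which the power changes form the *probability hierarchy*.

Freivalds [8] found the points above $\frac12$. Daley, Kalyanasundaram and Velauthapillai [5, 6] continued the list for PFIN down to $\frac37$. Ambainis [1] then described the whole PFIN hierarchy by a recursive rule and showed that, in decreasing order, it is a well-ordering of type $\epsilon_0$. His universal simulation raises any success probability $p$ to the nearest point of the hierarchy at or above $p$.

The hierarchy is countable, so this simulation gains something for almost every real $p$. How much it gains depends on the density of the hierarchy, which was left open in [1, Section 6] and in the survey [2].

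In this paper, we determine the density. Let $D(\theta,N)$ be the number of different classes $\mathrm{PFIN}\langle i/N\rangle$ with $1\le i\le N$ and $i/N\ge\theta$. Our results are in the last column of the table below. Here $\lambda_1,\lambda_2,\ldots$ are the inverses of the fast-growing functions $F_\omega,F_{\omega^\omega},\ldots$, and $\lambda$ is the inverse of $F_{\epsilon_0}$. The function $F_\omega$ is a standard version of the Ackermann function.

| Interval $[\theta,1]$ | Ordering type [1] | $D(\theta,N)$ |
|---|---|---|
| $[\frac12,1]$ | $\omega$ | $\Theta(N^{1/2})$ |
| $[\frac25,1]$ | $\omega^2$ | $\Theta(N^{3/4})$ |
| $[\frac38,1]$ | $\omega^3$ | $\Theta(N^{7/8})$ |
| $[\frac13,1]$ | $\omega^\omega$ | $\sim N/(9\log_2\log_2 N)$ |
| $[\frac14,1]$ | $\omega^{\omega^\omega}$ | $\sim N/(16\lambda_1(N))$ |
| $[\frac1n,1]$, $n\ge4$ | tower of $n-1$ omegas | $\sim N/(n^2\lambda_{n-3}(N))$ |
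| $[0,1]$ | $\epsilon_0$ | $\sim N/\lambda(N)$ |

In the last three rows, we prove more. Asymptotically the same number of fractions $i/N$ are *themselves* points of the hierarchy, so they admit no amplification at all. We also prove that, for $n\ge5$, every fraction $p\le\frac1n$ with numerator at most $F_{\epsilon_0}(n-3)$ is such a point.

The closest earlier results come from outside learning theory. After the substitution $y=\frac1p-1$, the two-premise case of the rule in [1] becomes the definition of the *fusible numbers*. Erickson, Nivasch and Xu [7] showed that the gaps between fusible numbers beyond $n$ are at most $1/F_{\epsilon_0}(n-7)$. This implies the lower bound on $D$ in the last row. Their theorem gives no upper bound and no asymptotics in a fixed interval, and it produces only dyadic values of $y$.

The exponents in the first three rows are the Minkowski dimensions of the sets of sums of $r$ unit fractions, found by Chen, Jiang and Wu [4]. We use their two estimates, after showing that the hierarchy above $\frac13$ has a similar structure.

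Section 4 treats the interval $[\frac13,1]$. Section 5 proves the main lower bound by extending the greedy algorithm for Egyptian fractions along a long decreasing sequence of ordinals. Section 6 proves the matching upper bound with a quantitative form of the Cantor–Bendixson rank. Section 7 combines the two.

## 2 Technical preliminaries

### 2.1 Notations

Logarithms are to base 2, and $f^{(j)}$ is the $j$-fold iterate of $f$. A *unit fraction* is a number $1/s$ with $s$ a positive integer. Sums of unit fractions may contain repetitions. A positive integer $B$ is a *denominator* of $x$ if $Bx$ is an integer. We do not require it to be the least one.

### 2.2 The probability hierarchy

A set $U$ of total recursive functions belongs to $\mathrm{PFIN}\langle p\rangle$ if there is a probabilistic machine with the following two properties. On every input, it outputs at most one program, and this program is total. On the input $f(0),f(1),\ldots$ with $f\in U$, it outputs a program for $f$ with probability at least $p$.

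Let $\mathcal A$ be the least set that contains 1 and is closed under the following rule. If $p_1,\ldots,p_s\in\mathcal A$, and $p,q_1,\ldots,q_s\in[0,1]$ satisfy $\sum_i q_i=p$ and $p/(q_i+1-p)=p_i$ for all $i$, then $p\in\mathcal A$.

The next theorem is the only fact about learning that our proofs use.

**Theorem 1** [1, Section 3]. *The set $\mathcal A$ is well-ordered in decreasing order. For $0<p<p'\le1$, we have $\mathrm{PFIN}\langle p\rangle=\mathrm{PFIN}\langle p'\rangle$ if and only if $\mathcal A\cap[p,p')=\emptyset$.*

Call the intervals $[\frac iN,\frac{i+1}N)$, $1\le i\le N$, *bins*. By Theorem 1, $D(\theta,N)$ is the number of bins with $i/N\ge\theta$ that meet $\mathcal A$. Let $C(\theta,N)$ be the number of fractions $i/N$ in $\mathcal A\cap[\theta,1]$. Then $C(\theta,N)\le D(\theta,N)$.

### 2.3 A change of variable

Let $Y=\{\frac1p-1 : p\in\mathcal A\}$. This set is well-ordered in the usual order. If $y=\frac1p-1$ and $y_i=\frac1{p_i}-1$, then $q_i=p(y_i-y+1)$. Hence, $Y$ is the least set that contains 0 and is closed under the rule
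$$y_1,\ldots,y_s\in Y,\quad y_i\ge y-1,\quad \sum_{i=1}^s(y_i-y+1)=1\quad\Longrightarrow\quad y\in Y. \tag{1}$$
The equation in (1) says that $y=\frac{s-1}s+\frac1s\sum_i y_i$.

Every positive $y\in Y$ has *proper premises*, that is, premises with $s\ge2$ and $y-1<y_i<y$. Indeed, take a shortest derivation of $y$. Premises equal to $y-1$ can be dropped, and $y$ is not its own premise.

**Lemma 1.** *If $Y\cap[0,c]$ is covered by $M$ intervals of total length $\mu$, and $\theta\le\frac1{1+c}$, then*
$$D(\theta,N)\le\Big(\frac1{1+c}-\theta+\mu\Big)N+2M+1.$$

**Proof.** At most $(\frac1{1+c}-\theta)N+1$ bins start in $[\theta,\frac1{1+c})$. For the others, note that $y\mapsto\frac1{1+y}$ does not increase distances on $[0,\infty)$, and that an interval of length $\ell$ meets at most $\ell N+2$ bins. □

### 2.4 Ordinals and fast-growing functions

We write products of ordinals in the usual order, so $\omega+\omega=\omega\cdot2$. The natural sum is denoted by $\oplus$. A finite natural sum of ordinals below $\omega^\alpha$ is below $\omega^\alpha$.

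If $\alpha=\omega^{\alpha_1}+\cdots+\omega^{\alpha_t}<\epsilon_0$ with $\alpha_1\ge\cdots\ge\alpha_t$, the *norm* of $\alpha$ is
$$\|\alpha\|=\max(t,\|\alpha_1\|,\ldots,\|\alpha_t\|),\qquad \|0\|=0.$$
The norms of $\alpha+\beta$ and $\alpha\oplus\beta$ are at most $\|\alpha\|+\|\beta\|$.

For $\alpha>0$ and $n\ge1$, the ordinal $\alpha[n]$ is obtained by changing the last term of $\alpha$. A last term 1 is deleted, $\omega^{\beta+1}$ becomes $\omega^\beta\cdot n$, and $\omega^\beta$ with $\beta$ a limit becomes $\omega^{\beta[n]}$. We have $\|\alpha[n]\|\le\|\alpha\|+n$.

The Hardy functions are defined by $H_0(n)=n$, $H_{\alpha+1}(n)=H_\alpha(n+1)$, and $H_\alpha(n)=H_{\alpha[n]}(n)$ for limit $\alpha$. Let $F_\alpha=H_{\omega^\alpha}$. We use the following standard facts (see [3] and [7, Section 3]).

- **(H1)** Each $H_\alpha$ is strictly increasing and $H_\alpha(n)\ge n$. Also, $F_{\alpha+1}(n)=F_\alpha^{(n)}(n)$ and $H_{\omega^3(\alpha+1)}(n)=H_{\omega^3\alpha}(F_3(n))$. We have $F_2(n)=n2^n$, and $F_3$ eventually exceeds every tower of exponentials of fixed height.
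- **(H2)** If $\beta\le\alpha$ and $\|\beta\|<n$, then $H_\beta(n)\le H_\alpha(n)$.

With our norm, (H2) follows by induction on $\alpha$: if $\alpha$ is a limit, $\beta<\alpha$ and $\|\beta\|<n$, then $\beta<\alpha[n]$.

Let $\omega_0(r)=r$, $\omega_{k+1}(r)=\omega^{\omega_k(r)}$ and $\omega_k=\omega_k(1)$. For $k\ge1$, define
$$G_k(r)=F_{\omega_k}(r)=F_{\omega_{k-1}(r)}(r),\qquad F_{\epsilon_0}(r)=G_r(r),$$
$$\lambda_k(N)=\max\{r: G_k(r)\le N\},\qquad \lambda(N)=\max\{r:F_{\epsilon_0}(r)\le N\}.$$

## 3 Technical lemmas

**Lemma 2.** *Let $u\in Y$, $\delta\ge0$, and let $s$ be a positive integer with $s\delta\le1$. If $u+1-s\delta\in Y$, then $u+1-\delta\in Y$. In particular, $u+1-\frac1s\in Y$, and $Y$ is closed under adding $\frac12$.*

**Proof.** Apply (1) to $u+1-s\delta$ and $s-1$ copies of $u$. For the second statement, take $\delta=\frac1s$. □

**Lemma 3.** *We have $Y\cap[0,\frac{13}{12})=\{1-\frac1s: s\ge1\}\cup\{1\}$.*

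**Proof.** This is part of the list in [6], and we include the short argument. The listed numbers are in $Y$ by Lemma 2.

Let $y\in Y\cap(0,1)$. By induction, its proper premises have the listed form. Each term in (1) exceeds $y_i$, so all premises except possibly one, say $y_1$, are 0. Then $1-y=(1-y_1)/s$ is a unit fraction.

If $y\in Y\cap(1,\frac{13}{12})$, its proper premises are at least $\frac12$. Each term in (1) then exceeds $\frac5{12}$, so $s=2$. Thus $1<y_1+y_2<\frac12+\frac23$, which is impossible. □

**Lemma 4.** *Let $e_1,\ldots,e_k$ be positive integers with sum $e\ge1$. If $\sum_{i=1}^k(z_i-z+1)\le1$ and $z_i\ge b-\frac1{e_i}$ for all $i$, then $z\ge b-\frac1e$.*

**Proof.** Otherwise, $z_i-z+1$ is greater than
$$1-\frac1{e_i}+\frac1e=\frac{e_i}e+(e_i-1)\Big(\frac1{e_i}-\frac1e\Big)\ge\frac{e_i}e, \tag{2}$$
and the sum exceeds 1. □

Let $a_0=0$ and $a_d=2-\frac1d$ for $d\ge1$. We call $[a_{d-1},a_d)$ *block $d$*. For $d\ge2$, it consists of the numbers $a_d-t/d$ with $0<t\le\frac1{d-1}$.

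**Lemma 5.** *Let $d\ge1$, $0\le t\le1$, $(d-1)t\le1$ and $x=a_d-t/d$.*

1. *If $t$ is a sum of at most $d$ unit fractions, then $x\in Y$.*
2. *For every $j\le d$, there is $u\in Y$ with $x\le u\le x+t^{2^j}$. If $B$ is a denominator of $x$, then $x$ and $u$ have a common denominator at most $dB^{2^j}$.*

**Proof.** 1. Write $t=t_1+\cdots+t_d$, where each $t_i$ is 0 or a unit fraction, and use the premises $y_i=1-t_i$. The terms $y_i-x+1=\frac{1+t}d-t_i$ sum to 1. They are nonnegative because $t_i\le t\le\frac{1+t}d$.

2. We use the greedy algorithm, as in [4]. If $0<t\le1$ and $s=\lceil1/t\rceil$, then
$$0\le t-\frac1s\le t-\frac t{1+t}\le t^2. \tag{3}$$
If $B$ is a denominator of $t$, then $s\le B$, and the remainder has the denominator $Bs\le B^2$. Do this $j$ times, stopping if the remainder becomes 0. Let $t'$ be the sum of the subtracted fractions. By part 1, we can take $u=a_d-t'/d$. □

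**Lemma 6.** *Let $k\ge1$ be an integer. If $0<\delta\le\frac1{2k}$ and $\delta$ has a denominator $B\le2^k$, then $2-\delta\in Y$.*

**Proof.** The number $2-\delta$ lies in a block $d>2k$. Thus it equals $a_d-t/d$ with $t=A/B<1$. We use the classical binary method. Write $2^kA=QB+R$ with $0\le R<B$. Then
$$t=\frac Q{2^k}+\frac R{2^kB},\qquad Q,R<2^k.$$
The binary expansions of $Q$ and $R$ express $t$ as a sum of at most $2k$ unit fractions. Now apply Lemma 5. □

## 4 The interval $[\frac13,1]$

**Theorem 2.**

1. *If $r\ge1$ and $\frac{r+1}{3r+2}<\theta\le\frac r{3r-1}$, then $D(\theta,N)=\Theta(N^{1-2^{-r}})$.*
2. *$D(\frac13,N)=(1+o(1))\,N/(9\log\log N)$.*

The lower bounds will follow from Lemma 5. For the upper bounds, we show that elements of $Y$ that stay below and away from $a_{r+1}$ depend on at most $r$ unbounded parameters.

### 4.1 Families with $r$ parameters

**Definition 1.** An *$r$-family* is a set $\{P(\frac1{s_1},\ldots,\frac1{s_r}) : s_1,\ldots,s_r\text{ positive integers}\}$, where $P:[0,1]^r\to\mathbb R$ is nonincreasing and 1-Lipschitz in each variable.

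**Lemma 7.** *Let $r\ge1$, and let $S\ge(r+2)^3$ be an integer. Then $Y\cap[0,a_{r+1}-\frac1S)$ is covered by $S^{O(r^5)}$ $r$-families. The implied constant is absolute.*

Note that this range contains $[0,a_r]$.

**Proof.** Let $\tau=1/S$, $g=\frac1{(r+1)(r+2)}$ and $u_d=1-\frac1d$. Only blocks $d\le r+1$ occur. For these,
$$a_{d+1}-a_d=u_{d+1}-u_d\ge g,\qquad d\tau<\min(g,\tfrac1{12}).$$

**Claim 7.1.** *Every $z\in Y$ in a block $d\le r+1$ can be written as*
$$z=a_d-\frac1s\Big(1-\sum_{i=1}^k(z_i-u_d)\Big) \tag{4}$$
*with integers $s\ge1$, $k\ge0$ and with $z_i\in Y$, so that*

- *(i) $u_d+g\le z_i<z$;*
- *(ii) $\sum_i(z_i-z+1)\le1$;*
- *(iii) if $k=1$, then $z_1$ lies in an earlier block.*

**Proof.** For $d=1$, take $k=0$ and use Lemma 3. For $d\ge2$, we use induction on $z$. Take $s$ proper premises of $z$. They exceed $z-1\ge u_{d-1}$, so each is either $u_d$ or at least $u_{d+1}$. Let $z_1,\ldots,z_k$ be those of the second kind. Then (1) gives (4), (i) and (ii).

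If (iii) fails, then $a_d-z=(a_d-z_1)/s$ with $z_1$ in block $d$. In this case, take the representation of $z_1$ and multiply its parameter $s$ by the present one. Conditions (i) and (ii) remain true because $z>z_1$. □

For $z=1$, we choose $k=0$ and $s=2$. Since $z-1<u_d$, every term in (ii) exceeds $g$. Hence, $k\le1/g$, and $z_i\le z-g$ whenever $k\ge2$.

*Construction of trees.* We describe $z$ by a tree $T(z)$. Its root has the label $(d,s)$ and the subtrees $T(z_1),\ldots,T(z_k)$, with one exception given below. A label is *large* if $s\ge S$. By induction on $z$, we ensure that
$$\text{if }T(z)\text{ has }e\ge1\text{ large labels, then }z\ge a_e-\tau. \tag{5}$$

Let $T(z_i)$ have $e_i$ large labels, and let $e'=\sum_i e_i$. If $e'\ge1$, apply Lemma 4 with $b=2-\tau$ to the $z_i$ with $e_i\ge1$. It gives $z\ge a_{e'}-\tau$. Since $z<a_d$, we get $e'\le d$.

This proves (5) if the label of the root is not large. If it is large, then $z\ge a_d-\tau$ by (4), which proves (5) when $e'<d$.

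It remains to consider a large root with $e'=d$. Then $d\ge2$. Let $I=\{i:e_i\ge1\}$. By $z<a_d$, (i), (5) and (2),
$$1>\sum_i(z_i-u_d)\ge1+\sum_{i\in I}(e_i-1)\Big(\frac1{e_i}-\frac1d\Big)+(k-|I|)g-d\tau.$$
A term with $1<e_i<d$ is at least $g$, and $g>d\tau$. Hence, $|I|=k$ and each $e_i$ is 1 or $d$. If some $e_i=d$, then $k=1$ and $z_1\ge a_d-\tau>a_{d-1}$, contrary to (iii).

Thus $k=d$ and all $e_i=1$. Now $z_i\ge1-\tau$ and $\sum_i z_i<d$, so $z_i<1+d\tau<\frac{13}{12}$. Also, $z_i\ne1$ because $T(1)$ has no large label. By Lemma 3, $z_i=1-1/s_i$, and therefore
$$z=a_d-\sum_{i=1}^d\frac1{ss_i}.$$
This is the exception. We give the root the label $(d,1)$ and attach $d$ leaves with the labels $(1,ss_i)$. Equation (4) holds for the new tree. It has $d$ large labels, so (5) holds too.

*Size of the trees.* Vertices of value below 1 are leaves. Suppose that the subtree formed by the other vertices has $\ell\ge1$ leaves. Induction with Lemma 4 and $b=2$ gives $z\ge a_\ell$, so $\ell\le r$. Each edge of this subtree lowers the block or lowers the value by at least $g$. Its depth is therefore at most $r+1/g$. Every vertex has at most $1/g$ children, so $T(z)$ has $O(r^5)$ vertices.

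*The families.* By (5), $T(z)$ has at most $r$ large labels. In each of them, replace $1/s$ by a new variable. There are $S^{O(r^5)}$ resulting patterns.

Write $x^+=\max(x,0)$. Evaluate a vertex whose children have the values $x_i$ by
$$a_d-t\Big(1-\sum_i(x_i-u_d)^+\Big)^+,$$
where $t\in[0,1]$ is $1/s$ or the variable of the vertex. This agrees with (4) at the original values. It is nonincreasing in $t$, nondecreasing in each $x_i$, and 1-Lipschitz in each of them. Every variable occurs once, so each pattern defines an $r$-family. □

**Lemma 8.** *An $r$-family is covered by at most $(r+2)!\,N^{1-2^{-r}}$ intervals of length $1/N$.*

**Proof.** This is the argument of [4] for sums of unit fractions. Let $Q=N^{2^{-r}}$ and $Q_i=Q^{2^{i-1}}$, so that $Q_{r+1}=N$. At the cost of a factor $r!$, assume $s_1\le\cdots\le s_r$. Let $i$ be the first index with $s_i>Q_i$, or $r+1$ if there is none.

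There are at most $Q_1\cdots Q_{i-1}=Q_i/Q$ choices for $s_1,\ldots,s_{i-1}$. Each choice confines the value to an interval of length $r/Q_i$, which is covered by at most $(r+1)N/Q_i$ intervals of length $1/N$. The total is at most $r!\,(r+1)^2N/Q$. □

### 4.2 Proof of Theorem 2

For the lower bounds, we use the following observation. If $\frac1{1+x}$ is the midpoint of a bin and $Y$ meets $[x,x+\frac1{2N}]$, then the bin meets $\mathcal A$.

*Part 1.* We have $a_r\le\frac1\theta-1<a_{r+1}$. The upper bound follows from Lemmas 1, 7 and 8, with $S$ chosen so that $\frac1\theta-1<a_{r+1}-\frac1S$.

Let $t_0=(2N)^{-2^{-r}}$. For large $N$, Lemma 5 shows that $Y$ meets $[x,x+\frac1{2N}]$ for all $x\in[a_r-t_0/r,a_r]$. The corresponding probabilities form a subinterval of $[\theta,1]$ of length at least $t_0/(9r)$. Hence, $D(\theta,N)\ge Nt_0/(9r)-2$.

*Part 2.* The probabilities corresponding to $[a_r,2]$ form an interval of length $\frac1{3(3r-1)}$.

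Take $r=\lceil\log\log2N\rceil$. For large $N$, any $x\in[a_r,2)$ lies in a block $d>r$ and has $t\le\frac12$. By Lemma 5, $Y$ meets $[x,x+\frac1{2N}]$. Hence, $D(\frac13,N)\ge\frac N{3(3r-1)}-2$.

Next, take $r=\lfloor\log\log N-7\log\log\log N\rfloor$ and $S=(r+2)^3$. By Lemmas 1, 7 and 8,
$$D(\tfrac13,N)\le\frac N{3(3r-1)}+2^{O(r^6)}N^{1-2^{-r}}.$$
Since $N^{2^{-r}}\ge2^{(\log\log N)^7}$, the second term is $o(N/\log\log N)$. □

**Note.** A recent preprint [9] shows that, for large $B$, every fraction $A/B\in(0,1)$ is a sum of $O(\log\log B)$ unit fractions. Together with Lemma 5 and Theorem 2, this gives $C(\frac13,N)=\Theta(N/\log\log N)$. We do not use [9] elsewhere.

## 5 The lower bound

**Theorem 3.** *Let $m\ge3$ and $r\ge\max(2000,m^2)$ be integers. Every number in $[m-\frac1{r+3},m)$ that has a denominator at most $2^{G_{m-2}(r)}$ belongs to $Y$.*

The plan is as follows. By Lemma 2, a target that lies just below a point of $Y+1$ can be moved down in small equal steps. We move it to just below $v+1$, where $v$ is a limit point of $Y$. One greedy step then nearly squares the step length. We repeat this along a very long sequence of limit points. At the end, the step length is so small that Lemma 6 applies.

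### 5.1 Limit points with small denominators

The next construction is modelled on the lower bounds for ordering types in [1] and [7]. It skips most points of $Y$ in order to keep the denominators small.

**Lemma 9.** *For every $n\ge1$, there is a strictly increasing map $e_n$ from the ordinals below $\omega_n$ to $Y\cap[n-\frac12,n)$, and there are denominators $q_n(\gamma)$ of $e_n(\gamma)$, such that*

1. *$\log q_n(\gamma)\le(5(\|\gamma\|+n))^n$;*
2. *if $r\ge1$ and $\gamma<\omega_{n-1}(r)$, then $e_n(\gamma)<n-\frac1{r+2}$;*
3. *if $n\ge2$, then $e_n(\gamma)-\frac1{i\,q_n(\gamma)}\in Y$ for all integers $i\ge1$.*

**Proof.** By induction on $n$.

*Base Case.* Let $e_1(j)=1-\frac1{j+2}$ and $q_1(j)=j+2$.

*Inductive Case.* For $\alpha<\omega_{n-1}$, define
$$b_\alpha=e_{n-1}(\alpha)+1,\qquad s_\alpha=q_{n-1}(\alpha)\,q_{n-1}(\alpha+1),\qquad \psi_\alpha(z)=b_{\alpha+1}-\frac{b_{\alpha+1}-z}{s_\alpha}.$$
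We have $n-\frac12\le b_\alpha<n$ and $b_{\alpha+1}-b_\alpha\ge1/s_\alpha$. Hence, $\psi_\alpha$ maps $[n-1,b_{\alpha+1})$ increasingly into $(b_\alpha,b_{\alpha+1})$. By Lemma 2, it sends the elements of $Y$ in this range to elements of $Y$.

For $\gamma=\omega^{\alpha_1}+\cdots+\omega^{\alpha_t}$ with $\alpha_1\ge\cdots\ge\alpha_t$, let
$$\Psi_\gamma=\psi_{\alpha_1}\circ\cdots\circ\psi_{\alpha_t},\qquad e_n(\gamma)=\Psi_\gamma(n-\tfrac12),\qquad q_n(\gamma)=2\prod_{i=1}^t s_{\alpha_i}^2.$$
For $\gamma=0$, the map $\Psi_\gamma$ is the identity. For $\gamma>0$, it maps $Y\cap[n-1,n-\frac12]$ into $Y\cap(b_{\alpha_1},b_{\alpha_1+1})$. Thus $e_n(0)$ is the least value, and ordinals with different leading terms are ordered correctly. Equal leading terms can be removed because $\psi_\alpha$ is increasing. Hence, $e_n$ is strictly increasing.

If $q$ is a denominator of $z$, then $qs_\alpha^2$ is a denominator of $\psi_\alpha(z)$. So $q_n(\gamma)$ is a denominator of $e_n(\gamma)$. With $w=\|\gamma\|$,
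$$\log q_n(\gamma)\le1+4w\,(5(w+n))^{n-1}\le(5(w+n))^n.$$

Property 2 is clear for $\gamma=0$. Otherwise, $e_n(\gamma)<e_{n-1}(\alpha_1+1)+1$. If $n=2$, then $\alpha_1+1\le r$, and we use the formula for $e_1$. If $n\ge3$, then $\alpha_1+1<\omega_{n-2}(r)$, and we use the inductive assumption.

For property 3, Lemma 2 with $u=n-\frac32$ gives $n-\frac12-\frac1{2j}\in Y$ for all $j\ge1$. Apply $\Psi_\gamma$, which has slope $1/\pi$ with $\pi=\prod_l s_{\alpha_l}$, and take $j=i\pi$. □

### 5.2 Proof of Theorem 3

Let $x$ be the given number and $B$ its denominator.

*The limit points.* Let $\gamma_r=\omega_{m-2}(r)$ and $\gamma_{j+1}=\gamma_j[j]$. The sequence ends with $\gamma_J=0$ for some $J$. Since $H_{\gamma_j}(j)\le H_{\gamma_{j+1}}(j+1)$,
$$J\ge H_{\gamma_r}(r)=G_{m-2}(r)\ge\log B.$$
By induction, $\|\gamma_j\|\le j^2$.

For $r\le j\le J$, let
$$v_j=e_{m-1}(\gamma_j),\qquad q_j=q_{m-1}(\gamma_j),\qquad K_j=2^{(3/2)^j}.$$
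By Lemma 9 and $j\ge\max(2000,m^2)$,
$$\log q_j\le(10j^2)^{\sqrt j}\le\tfrac14(3/2)^j.$$
Thus $q_j\le K_j^{1/4}$ and $v_j-v_{j+1}\ge1/(q_jq_{j+1})\ge1/K_j$. Moreover, $v_J=m-\frac32$. Since $\gamma_r<\omega_{m-2}(r+1)$, we also have $v_r+1<m-\frac1{r+3}\le x$.

*The descent.* For $j=r,\ldots,J$, we construct $u_j\in Y$ and a number $x_j=u_j+1-\delta_j$ such that

- (a) $0\le\delta_j\le1/K_j$ and $v_j+1\le x_j<m$;
- (b) $x_j$ and $u_j$ have a common denominator $B_j$ with $\log B_j\le3^jJ$;
- (c) if $x_j\in Y$, then $x\in Y$.

If some $\delta_j=0$, then $x_j=u_j+1\in Y$ and we are done. We assume that this does not happen.

*Base Case.* Let $x_r=x$. The number $x-(m-2)$ lies in a block $d$ with $r<d\le2B$. Apply part 2 of Lemma 5 to it with $j=r$, and add $m-3$ to the resulting point of $Y$. This gives $u_r\in Y$ with $\delta_r\le2^{-2^r}$ and $\log B_r\le1+(2^r+1)J\le3^rJ$.

*Inductive Case.* Let $s$ be the least positive integer for which
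$$x_{j+1}=u_j+1-s\delta_j$$
is less than $v_j+1$. Let $t_j=v_j+1-x_{j+1}$. Then $0<t_j\le\delta_j$, and
$$s\delta_j=\delta_j+(x_j-v_j-1)+t_j\le\tfrac12+2/K_j\le1.$$
By Lemma 2, $x_{j+1}\in Y$ implies $x_j\in Y$. Also, $B_j$ is a denominator of $x_{j+1}$. We make this move for $j=J$ as well.

If $j<J$, then $x_{j+1}\ge v_j+1-1/K_j\ge v_{j+1}+1$. Define
$$i=\Big\lceil\frac1{q_jt_j}\Big\rceil,\qquad u_{j+1}=v_j-\frac1{iq_j}.$$
Then $u_{j+1}\in Y$ by Lemma 9. By (3), applied to $q_jt_j\le1$,
$$0\le\delta_{j+1}=t_j-\frac1{iq_j}\le q_jt_j^2\le K_j^{-7/4}\le1/K_{j+1}.$$
The number $q_jt_j$ has the denominator $B_j$, so $i\le B_j$. Hence, $B_{j+1}=B_j\,i\,q_j\le B_j^2q_j$ satisfies (b).

*The last step.* We have $x_{J+1}=m-\frac12-t_J$ with $0<t_J\le1/K_J$. Let $k=3^JJ+1$. Then $t_J$ has the denominator $2B_J\le2^k$, and $2k\le K_J$. By Lemma 6, $2-t_J\in Y$. Adding $\frac12$ a total of $2m-5$ times gives $x_{J+1}\in Y$. Therefore, $x\in Y$. □

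### 5.3 All small fractions

**Theorem 4.** *Let $n\ge5$. Every positive fraction $p\le\frac1n$ with numerator at most*
$$G_{n-3}\big(\max(2000,(n-1)^2)\big)$$
*belongs to $\mathcal A$. Hence, $\mathrm{PFIN}\langle p\rangle\ne\mathrm{PFIN}\langle p'\rangle$ for all $p'\in(p,1]$.*

The bound equals $F_{\omega^\omega}(2000)$ for $n=5$, and it is always at least $F_{\epsilon_0}(n-3)$.

**Proof.** Let $\Gamma(k,c)$ be the statement that $Y$ contains all multiples of $1/k$ in $[c,\infty)$. We use two observations.

First, if $c$ is a multiple of $1/k$, then $\Gamma(k,c)$ implies $\Gamma(2k,c+\frac12)$. To see this, apply (1) to two equal or consecutive multiples of $1/k$.

Second, let $k\ge4$ be an even divisor of $B$. Suppose that $\Gamma(k,m-1)$ holds and that $Y$ contains all multiples of $1/B$ in $[m-\frac1k,m)$. We claim that $\Gamma(B,m)$ holds. It suffices to consider a multiple $x$ of $1/B$ in $[m,m+\frac12)$. Write $x=u+1-\delta$, where $u\in Y$ is a multiple of $1/k$ and $0<\delta\le\frac1k$. For some $s$, the number $u+1-s\delta$ lies in $[m-\delta,m)$, and $s\delta\le\frac12+\frac2k\le1$. By Lemma 2, $x\in Y$.

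Now, $\Gamma(2,0)$ holds, and the first observation gives $\Gamma(32,2)$. By Lemmas 6 and 2, $Y$ contains all multiples of $2^{-11}$ in $[3-\frac1{32},3)$. The second observation gives $\Gamma(2^{11},3)$. By the first one again, $\Gamma(2^{m+7},m-1)$ holds for all $m\ge4$.

Let $m=n-1$ and $r=\max(2000,m^2)$, and let $a\le G_{m-2}(r)$ be the numerator of $p$. Take $k=2^{m+7}$ and $B=ka$. Then $k\ge r+3$ and $B\le2^{G_{m-2}(r)}$. Theorem 3 and the second observation give $\Gamma(B,m)$. The number $\frac1p-1\ge m$ has the denominator $a$, so it belongs to $Y$. □

## 6 The upper bound

We now show that the function $G_{m-2}$ in Theorem 3 is the right one, up to a constant shift of its argument.

**Theorem 5.** *There is an absolute constant $r_0$ such that, for all integers $m\ge3$ and $r\ge\max(m,r_0)$, the set $Y\cap[0,m-\frac1r]$ is covered by at most $\sqrt{G_{m-2}(r+7)}$ intervals of total length at most $1/r^2$.*

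In subsection 6.1, we define sets that can be taken apart by repeatedly removing short intervals. In subsection 6.2, we extend a cover of $Y$ by such sets to a range that is longer by almost 1. The use of natural sums follows [1, Section 4]. Bounding decreasing sequences of ordinals with limited norms by Hardy functions is a standard method [3].

### 6.1 Clusters

Let $E(K)=2^{2^{2^K}}$. Throughout this section, $h$ is a nondecreasing integer function with $h\ge E$.

**Definition 2.** The definition is by recursion on $\alpha<\epsilon_0$. A set $X\subseteq(-\infty,a]$ is an *$h$-cluster* with *top* $a$, *rank* $\alpha$ and *level* $k$ if

1. $\|\alpha\|\le k$, and
2. for every integer $K\ge k$, the set $X\cap(-\infty,a-\frac1K]$ is covered by at most $h(K)$ $h$-clusters of level $h(K)$ and of ranks less than $\alpha$.

An *$(h,k,\rho)$-cover* is a cover by at most $k$ $h$-clusters of level $k$ and of ranks less than $\rho$.

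A cluster is always given together with its top and its rank $\operatorname{rk}X$. A cluster of level $k$ also has every larger level.

**Lemma 10.** *An $r$-family is an $E$-cluster of rank $r$ and level $r+1$.*

**Proof.** By induction on $r$, with the top $P(0,\ldots,0)$. A 0-family is a single point. For $r\ge1$, a value that is at least $1/K$ below the top has some $s_i\le rK$. Fixing $i$ and $s_i$, we cover these values by $r^2K\le E(K)$ families with $r-1$ parameters. □

**Lemma 11.** *Suppose that $X$ has an $(h,k,\rho)$-cover, and that $j\,h(j^2)+5\le F_3(j)$ for all $j\ge k$. Then $X$ is covered by at most $2H_{\omega^3\rho}(k+5)$ intervals of total length at most $2/k$.*

**Proof.** Let $k_0=k$ and $k_{i+1}=k_i\,h(k_i^2)\ge2k_i$. In round $i$, we have at most $k_i$ clusters of level $k_i$. From each of them, we remove the interval $[a-k_i^{-2},a]$ at its top. We cover the rest according to Definition 2 with $K=k_i^2$.

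The largest rank $\alpha_i$ decreases in every round, so there is a last round $I$. We have removed at most $2k_I$ intervals, of total length at most $\sum_i1/k_i\le2/k$.

By (H1) and (H2), for $i<I$,
$$H_{\omega^3(\alpha_i+1)}(k_i+5)\ge H_{\omega^3\alpha_i}(k_{i+1}+5)\ge H_{\omega^3(\alpha_{i+1}+1)}(k_{i+1}+5).$$
Here we used $\|\omega^3(\alpha_{i+1}+1)\|\le k_{i+1}+4$. Hence, $k_I\le H_{\omega^3(\alpha_0+1)}(k+5)\le H_{\omega^3\rho}(k+5)$. □

### 6.2 Extending a cover

**Lemma 12.** *Let $c>0$, let $L$ be a positive integer, and let $\rho\le\omega^\sigma$. Suppose that $Y\cap[0,c]$ has an $(h,k,\rho)$-cover with $k\ge\max(2,L,\|\sigma\|)$. Then $Y\cap[0,c+1-\frac1L]$ has an $(h',h'(k),\omega^{\sigma+\rho})$-cover, where $h'(K)=h(2K)^6$.*

**Proof.** Let $\mathcal F_0$ be the given cover and $Z=Y\cap[0,c+1-\frac1L]$. For $z\in Z$, let $z^*$ be the least element of $Y$ that is greater than $z-1$. Define the *weight* of $z$ by
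$$\operatorname{wt}(z)=\Big\lfloor\frac1{c+1-z}\Big\rfloor\le L.$$
It is 0 exactly when $z<c$. By Lemma 4 with $b=c+1$, the weights of proper premises of $z$ sum to at most $\operatorname{wt}(z)$.

*Expansions.* Let $K\ge k$. A *$K$-expansion* of $z\in Z$ is a tree whose root has the value $z$. A vertex of value $y$ is treated as follows.

- If $y<c$, it is a *low leaf*. We label it by a member of $\mathcal F_0$ that contains $y$.
- If $y\ge c$ and $y^*<y-1+\frac1{2K}$, it is a *critical leaf*. We label it by its weight.
- Otherwise, its children are proper premises of $y$.

In the third case, every term in (1) is at least $\frac1{2K}$. So there are at most $2K$ children, each of value at most $y-\frac1{2K}$. Internal vertices have values in $[c,c+1)$. Hence, the depth is at most $2K$, and there are at most $\nu=(2K)^{2K+1}$ vertices.

If we forget the values, at most $(4K)^\nu\le E(2K)$ labelled trees are possible. The root value is a constant plus a convex combination of the leaf values, and the constant and the coefficients depend only on the shape of the tree. The weights of the leaves sum to at most $\operatorname{wt}(z)$.

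*Atoms.* We use two kinds of sets, called atoms.

An *old atom* is an $h$-cluster of rank less than $\rho$. It has *size at most $j$* if it has level $j$.

A *new atom* is given by $\ell\in\{1,\ldots,L\}$ and a nonempty finite family $\mathcal F$ of old atoms. It is the set
$$W(\ell,\mathcal F)=\{z\in Z:\ \operatorname{wt}(z)=\ell\ \text{ and }\ \mathcal F\text{ covers }Y\cap[0,z^*]\}.$$
Its top is $a+1$, where $a$ is the largest top in $\mathcal F$. This is an upper bound for the set because $z<z^*+1\le a+1$. Its rank is
$$\bigoplus_{X\in\mathcal F}\omega^{\sigma+\operatorname{rk}X}\cdot\ell.$$
It has *size at most $j$* if $\mathcal F$ has at most $j$ members and all of them have level $j$.

*Cells.* A *cell* is a set $b+w_1X_1+\cdots+w_tX_t$, where $b$ is a constant, the $X_i$ are atoms, and the $w_i$ are positive with sum 1. Its top is the same combination of the tops of the $X_i$. Its rank is the natural sum of their ranks, and so it is less than $\omega^{\sigma+\rho}$. It has *size at most $j$* if $t\le j$ and every $X_i$ has size at most $j$.

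**Claim 12.1.** *Let $K\ge j\ge k$. In an atom of size at most $j$, the points that are at least $1/K$ below the top are covered by at most $h(2K)$ cells of smaller rank and of size at most $2h(2K)$.*

**Proof.** For an old atom, this follows from Definition 2.

Consider $W(\ell,\mathcal F)$. Let $X\in\mathcal F$ have the largest top $a$. Obtain $\mathcal F'$ from $\mathcal F$ by replacing $X$ with at most $h(2K)$ clusters of level $h(2K)$ and of smaller ranks that cover $X\cap(-\infty,a-\frac1{2K}]$.

Take $z\in W(\ell,\mathcal F)$ with $z\le a+1-\frac1K$, and take a $K$-expansion of $z$. If $y$ is a critical leaf, then $y\le z$. Hence,
$$y^*\le z^*\qquad\text{and}\qquad y^*<y-1+\frac1{2K}\le a-\frac1{2K}.$$
So $\mathcal F'$ covers $Y\cap[0,y^*]$. In particular, $\mathcal F'$ is nonempty, and $y\in W(\operatorname{wt}(y),\mathcal F')$. Each low leaf belongs to its label. Thus $z$ lies in a cell that is determined by the labelled tree. There are at most $E(2K)\le h(2K)$ such cells, each of size at most $2h(2K)$.

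It remains to compare the ranks. The weights of the critical leaves sum to at most $\ell$. Hence, the members of $\mathcal F$ other than $X$ contribute no more to the rank of the cell than to the rank of $W(\ell,\mathcal F)$. The other contributions come from the clusters replacing $X$ and from the low leaves. Each of them is less than $\omega^{\sigma+\operatorname{rk}X}$; for the low leaves, this is because $\rho\le\omega^\sigma$. So their natural sum is less than the contribution of $X$. □

**Claim 12.2.** *Let $j\ge k$. A cell of size at most $j$, with the top and rank defined above, is an $h'$-cluster of level $j^3$.*

**Proof.** By transfinite induction on the rank, for all $j$ simultaneously. The rank of each atom has norm at most $\max(jL,\|\sigma\|+j)\le j^2$. So the rank of the cell has norm at most $j^3$.

Let $K\ge j^3$. If a point $b+\sum_i w_ix_i$ is at least $1/K$ below the top of the cell, then some $x_i$ is at least $1/K$ below the top of $X_i$. Replace this $X_i$ by each of the cells from Claim 12.1.

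In total, we get at most $j\,h(2K)\le h'(K)$ cells. They have smaller rank and size at most $j+2h(2K)\le h(2K)^2$. By the inductive assumption, they are $h'$-clusters of level $h(2K)^6=h'(K)$. □

Finally, take a $k$-expansion of any $z\in Z$. A critical leaf $y$ satisfies $y^*<c-\frac1L+\frac1{2k}<c$, so it belongs to $W(\operatorname{wt}(y),\mathcal F_0)$. Hence, $Z$ is covered by at most $E(2k)$ cells of size at most $E(2k)$. By Claim 12.2, they form the required cover. □

### 6.3 Proof of Theorem 5

Every assumption below that $r$ is large is independent of $m$.

Apply Lemma 7 with $r+1$ in place of $r$ and $S=(r+3)^3$. By Lemma 10, for large $r$, the set $Y\cap[0,a_{r+1}]$ has an $(E,k_0,r+2)$-cover with $k_0=2^{r^6}$.

Apply Lemma 12 a total of $m-2$ times, with $L=m(r+1)^2\le k_0$. The first application uses $\sigma=1$ and gives the rank bound $\omega_1(r+3)$. When the bound is $\rho=\omega_i(r+3)$, we use $\sigma=\omega_{i-1}(r+3)$. Then $\sigma+\rho=\rho$, and the next bound is $\omega_{i+1}(r+3)$. The final range ends at
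$$m-\frac1{r+1}-\frac{m-2}L\ge m-\frac1r.$$

After $i$ applications, the other two parameters are $h_i(K)=E(2^iK)^{6^i}$ and $k_i=h_i(k_{i-1})$. For large $r$, all $j\ge r$ and all $i\le m$, (H1) gives
$$j\,h_i(j^2)+5\le j\,E(2^jj^2)^{6^j}+5\le F_3(j).$$
Also, $k_0+5\le F_3(r)$. Hence,
$$k_{m-2}+5\le F_3^{(m-1)}(r)\le F_4(r).$$

Now apply Lemma 11. The intervals have total length at most $2/k_0\le1/r^2$. Let $M$ be their number and $\beta=\omega_{m-3}(r+6)$. The ordinal $\omega^3\cdot\omega_{m-2}(r+3)$ is at most $\omega^\beta$ and has norm at most $r+6$. By (H2),
$$M\le2F_\beta(F_4(r))\le2F_\beta^{(2)}(r+7).$$
Since $F_\beta(j)\ge F_2(j)\ge4j^2$ for $j\ge4$,
$$M^2\le F_\beta^{(3)}(r+7)\le F_{\beta+1}(r+7)\le F_{\omega_{m-3}(r+7)}(r+7)=G_{m-2}(r+7).$$
The last inequality is an equality for $m=3$. For $m\ge4$, it follows from (H2) and $\|\beta+1\|=r+6$. □

## 7 Counting the classes

**Theorem 6.**

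1. *For every fixed $n\ge4$, both $C(\frac1n,N)$ and $D(\frac1n,N)$ are equal to*
$$\frac N{n^2\,(\lambda_{n-3}(N)+O(1))}.$$
2. *Both $C(0,N)$ and $D(0,N)$ are equal to*
$$\frac N{\lambda(N)+O(1)}.$$

**Proof.** It suffices to bound $C$ from below and $D$ from above. Let $N$ be large.

*Part 1.* Let $m=n-1$ and $l=\lambda_{n-3}(N)$, so that $G_{m-2}(l)\le N<G_{m-2}(l+1)$.

If $p=i/N$, then $\frac1p-1$ has the denominator $i\le N$. By Theorem 3 with $r=l+1$, all such $p$ with
$$\frac1n<p\le\frac1{n-1/(l+4)}$$
belong to $\mathcal A$. Hence,
$$C(\tfrac1n,N)\ge\frac N{n^2(l+4)}-1.$$
By Theorem 5 with $r=l-7$ and Lemma 1,
$$D(\tfrac1n,N)\le\frac N{n(nr-1)}+\frac N{r^2}+2\sqrt N+1.$$
Since $l\le\log N$, both bounds are $(1+O(1/l))\,N/(n^2l)$.

*Part 2.* Let $l=\lambda(N)$. We have $N<F_{\epsilon_0}(l+1)$. By Theorem 4 with $n=l+4$, all positive fractions $i/N\le\frac1{l+4}$ belong to $\mathcal A$. Hence,
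$$C(0,N)\ge\frac N{l+4}-1.$$
Next, apply Theorem 5 with $m=r=l-7$. By (H2), $G_{m-2}(l)\le G_l(l)\le N$. Lemma 1 gives
$$D(0,N)\le\frac N{l-7}+\frac N{(l-7)^2}+2\sqrt N+1.$$
Both bounds are $(1+O(1/l))\,N/l$. □

## 8 Conclusion

We have found how many levels of the PFIN hierarchy can be distinguished at resolution $1/N$. In $[\theta,1]$ with $\frac13<\theta\le\frac12$, the proportion of bins that contain a level decays like a power of $N$. At $\frac13$ it decays like $1/\log\log N$, and from $\frac14$ on it decays like the reciprocal of an inverse fast-growing function.

These bounds apply to every simulation method, not only to the one in [1]. A proportion $(1+o(1))/\lambda(N)$ of the probabilities $i/N$ cannot be raised at all. Apart from asymptotically the same proportion, all of them can be raised to $(i+1)/N$. Separations for PFIN also hold for unrestricted FIN [1, 2], so our lower bounds carry over to FIN.

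Several problems remain open.

1. What is the asymptotic behaviour of $D(\theta,N)$ for $\frac1{n+1}<\theta<\frac1n$, $n\ge3$?
2. How fast does $C(\theta,N)$ grow for $\theta>\frac13$? By Lemma 5, this involves counting sums of a fixed number of unit fractions.
3. What is the least numerator of a fraction in $(0,\frac14]$ that is not a point of the hierarchy?

## References

[1] A. Ambainis. Probabilistic and team PFIN-type learning: general properties. *Journal of Computer and System Sciences* 74 (2008), 457–489. arXiv:cs/0504001.

[2] A. Ambainis. Probabilistic inductive inference: a survey. *Theoretical Computer Science* 264 (2001), 155–167. arXiv:cs/9902026.

[3] W. Buchholz, A. Cichon, A. Weiermann. A uniform approach to fundamental sequences and hierarchies. *Mathematical Logic Quarterly* 40 (1994), 273–286.

[4] H. Chen, L. Jiang, Y. Wu. Representations of rational numbers and Minkowski dimension. arXiv:2510.17112, 2025.

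[5] R. Daley, B. Kalyanasundaram. Use of reduction arguments in determining Popperian FIN-type learning capabilities. *Algorithmic Learning Theory*, 1993.

[6] R. Daley, B. Kalyanasundaram, M. Velauthapillai. The power of probabilism in Popperian FINite learning. *Analogical and Inductive Inference*, 1992.

[7] J. Erickson, G. Nivasch, J. Xu. Fusible numbers and Peano Arithmetic. *Logical Methods in Computer Science* 18(3) (2022), 6:1–6:26.

[8] R. Freivalds. Finite identification of general recursive functions by probabilistic strategies. *Fundamentals of Computation Theory*, 1979.

[9] OpenAI. Short Egyptian fractions. Preprint, github.com/openai/math, September 2026.
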